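# Sharp Accuracy Thresholds for Minimizing the Log-Barrier Function on Degenerate Nonlinear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the log-barrier function with parameter $\mu$ must be minimized near a solution of a nonlinear program whose active constraint gradients may be dependent. We assume the Mangasarian-Fromovitz constraint qualification, strict complementarity, and second-order sufficient conditions for every multiplier, and we measure accuracy by a bound $\epsilon$ on the barrier gradient. The multiplier estimates converge to the analytic center of the multiplier set if $\epsilon=o(\mu^{1/2})$, and this tolerance cannot be relaxed when the reduced Hessian of the Lagrangian varies with the multiplier. The condition $\epsilon\to0$ alone suffices if and only if the active constraints, viewed as equations, satisfy a Lipschitz error bound. For $\epsilon=o(\mu^{1/3})$, the estimates follow the solution of an explicit concave maximization problem. The barrier Hessian stays uniformly positive definite for $\epsilon$ up to a small multiple of $\mu^{1/4}$. Under a generic condition on the constraint Hessians, either the solution is tilt stable and definiteness persists for a fixed $\epsilon$, or it is not and the exponent $1/4$ is exact.

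## 1. Introduction

Our subject is the nonlinear program

$$\min f(x)\qquad\text{subject to}\qquad c(x)\ge0, \tag{1.1}$$

in which $f:\mathbf R^n\to\mathbf R$ and $c:\mathbf R^n\to\mathbf R^m$ have Lipschitz continuous second derivatives, together with its barrier function

$$P(x;\mu)=f(x)-\mu\sum_{i=1}^m\log c_i(x). \tag{1.2}$$

Wright and Orban [17] studied (1.2) near a solution $x^*$ at which the Mangasarian-Fromovitz constraint qualification (MFCQ), strict complementarity, and second-order sufficient conditions for every multiplier hold. We make the same assumptions throughout. They showed that $P(\cdot;\mu)$ has a locally unique minimizer, and that the multiplier estimates $\mu/c_i(x)$ at this point converge to the analytic center of the multiplier set. They also showed that the Hessian $P_{xx}$ is positive definite in a surrounding ball whose radius is proportional to $\mu$.

An algorithm does not compute the minimizer. It stops at a point satisfying a test such as

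$$\|P_x(x;\mu)\|\le\epsilon. \tag{1.3}$$

For such points, [17, Lemma 2.3] shows that the estimates approach the multiplier set, but it does not say where in the set they go. In this paper we determine how large $\epsilon$ can be before the properties of the exact minimizer are lost. The answer is expressed through one function $\omega(t)=O(t^2)$, which measures the failure of the active constraints to vanish together within distance $t$ of $x^*$. This function is zero when the active gradients are independent, so the thresholds we find are effects of degeneracy.

In Section 3, we show that for $\epsilon$ larger than a fixed multiple of $\mu$, the worst-case distance of the multiplier estimate from the analytic center has the order of

$$\epsilon+\min\{1,\ \omega(\epsilon)/\mu\},$$

up to constant factors in the argument of $\omega$. If $\omega(t)$ has order $t^p$, convergence to the center is therefore guaranteed exactly when $\epsilon=o(\mu^{1/p})$. We also identify the multiplier that is selected instead of the center. In Section 4, we show that the Hessian stays positive definite, and the active set is correctly identified, up to the much larger tolerance at which $\omega(\epsilon)$ has order $\mu^{1/2}$. Under a generic condition, uniform definiteness beyond $\epsilon$ of order $\mu^{1/4}$ turns out to be equivalent to tilt stability of $x^*$.

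Much is known about exact minimizers. Fiacco and McCormick [6] treat the case of independent gradients, and McCormick and Witzgall [13] treat convex problems with nonunique solutions. Grossmann, Klatte, and Kummer [10] give direct proofs of existence and Lipschitzian convergence under the MFCQ and strict complementarity. Okuno [15] extends the results of [17] to nonlinear semidefinite programming, and describes a region around the central path in which the Newton equations are solvable. Basu and Mohammad-Nezhad [1] study existence and convergence of the path for polynomial and definable data.

The closest work on inexact iterates that we know is that of Haeser, Hinder, and Ye [11]. They keep the dual residual proportional to $\mu$, and show that the rate at which primal infeasibility is reduced decides whether the limiting multipliers are strictly complementary. Our iterates are feasible, and it is the size of the dual residual that varies. We know of no earlier determination of the largest admissible residual.

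Tilt stability was introduced by Poliquin and Rockafellar [16]. Gfrerer and Mordukhovich [8] characterize it for degenerate programs, under additional regularity conditions, by a second-order condition on those extreme multipliers that maximize curvature along a critical direction. Our conditions on vertices in Section 4.2 are modeled on theirs. The new points there are the connection with the barrier Hessian and the scale $\mu^{1/4}$.

We close in Section 5 with the consequences for stopping tests and the limits of the analysis.

## 2. Assumptions, Notation, and Basic Results

### 2.1. Assumptions

Let the constraints active at the feasible point $x^*$ be the first $q\ge1$. We write $a(x)=(c_1(x),\dots,c_q(x))^T$, and denote the Jacobian of $a$ at $x^*$ by $A$. The columns of $U_R$ and $U_N$ are orthonormal bases of $\operatorname{Range}A^T$ and $\operatorname{Null}A$, respectively. We omit the multipliers of inactive constraints, so the Lagrangian is $\mathcal L(x,\lambda)=f(x)-\lambda^Ta(x)$ and the multiplier set is

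$$\mathcal S=\{\lambda\in\mathbf R^q\mid \lambda\ge0,\ A^T\lambda=\nabla f(x^*)\}. \tag{2.1}$$

For any $\lambda\in\mathbf R^q$, put

$$Q(\lambda)=\mathcal L_{xx}(x^*,\lambda),\qquad H(\lambda)=U_N^TQ(\lambda)U_N. \tag{2.2}$$

The following assumption, which is Assumption 3.1 of [17], is in force in every result of the paper.

**Assumption 2.1.** *(i) There is a vector $d$ with $Ad>0$. (ii) The set $\mathcal S$ contains a positive vector. (iii) $H(\lambda)$ is positive definite for every $\lambda\in\mathcal S$.*

By (i), $\mathcal S$ is a polytope [7]. Its analytic center $\bar\lambda$ maximizes $\sum_i\log\lambda_i$ over $\mathcal S$. Writing $\lambda^{-1}$ for the componentwise reciprocal, we can state the optimality condition for $\bar\lambda$ as

$$A\zeta=\bar\lambda^{-1}\quad\text{for some }\zeta\in\operatorname{Range}U_R. \tag{2.3}$$

In particular $A\zeta>0$ and $\nabla f(x^*)^T\zeta=q$.

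We use two known consequences of Assumption 2.1. The first is quadratic growth [3]: for some $\eta>0$,

$$f(x)\ge f(x^*)+\eta\|x-x^*\|^2\quad\text{for all feasible }x\text{ near }x^*. \tag{2.4}$$

The second is [17, Theorems 3.1 and 3.2]. For small $\mu$ there is a local minimizer $x(\mu)$ of $P(\cdot;\mu)$, with $x(\mu)\to x^*$. If $\mu_k\downarrow0$ and $z^k\to x^*$ are local minimizers of $P(\cdot;\mu_k)$, then $z^k=x(\mu_k)$ for large $k$.

### 2.2. Notation

Norms are Euclidean. The letters $\gamma$ and $\Gamma$ denote small and large positive constants that depend only on the problem, and they may change between statements. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are likewise independent of $x$, $\mu$, and $\epsilon$.

For a small radius $r$, to be fixed in Lemma 2.3, the set of approximate minimizers is

$$\mathcal X(\mu,\epsilon)=\{x\mid \|x-x^*\|\le r,\ c(x)>0,\ \|P_x(x;\mu)\|\le\epsilon\}. \tag{2.5}$$

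When $x$, $\mu$, and $\epsilon$ are understood, we write

$$s=x-x^*,\quad \delta=\|s\|,\quad y=U_N^Ts,\quad \lambda=\lambda(x,\mu)=\mu\,a(x)^{-1},\quad\rho=\mu+\epsilon .$$

The inactive constraints are bounded away from zero near $x^*$, so

$$P_x(x;\mu)=\mathcal L_x(x,\lambda)+O(\mu), \tag{2.6a}$$

$$P_{xx}(x;\mu)=\mathcal L_{xx}(x,\lambda)+\sum_{i=1}^q\frac{\mu}{c_i(x)^2}\nabla c_i(x)\nabla c_i(x)^T+O(\mu). \tag{2.6b}$$

### 2.3. Basic Results

We begin with a Lyapunov-Schmidt reduction of the equations $a(x)=0$. Let $\Pi$ be the orthogonal projector onto $\operatorname{Null}A^T$. By Assumption 2.1(ii), this subspace is spanned by differences of multipliers.

The map $AU_R$ is a bijection onto $\operatorname{Range}A$. For small $y$, the implicit function theorem therefore gives a point

$$\xi(y)=x^*+U_Ny+U_Rw(y),\qquad w(y)=O(\|y\|^2),$$

at which $(I-\Pi)a(\xi(y))=0$. We define

$$\phi(y)=a(\xi(y))\in\operatorname{Null}A^T,\qquad\omega(t)=\max_{\|y\|\le t}\|\phi(y)\|. \tag{2.7}$$

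We say that the problem has *order $p$* if $\omega(t)=\Theta(t^p)$ as $t\downarrow0$. For analytic data, either $\phi$ vanishes identically or the order is the degree of its first nonzero Taylor term.

Let $\kappa(y)\in\mathbf R^q$ have components $\kappa_i(y)=y^TU_N^T\nabla^2c_i(x^*)U_Ny$. Then

$$y^T[H(\lambda)-H(\lambda')]y=-(\lambda-\lambda')^T\Pi\kappa(y)\qquad\text{for all }\lambda,\lambda'\in\mathcal S. \tag{2.8}$$

Our first lemma shows that $\phi$ describes the component of $a(x)$ that the linearization misses.

**Lemma 2.1.** *For $x$ near $x^*$,*

$$\|x-\xi(y)\|=O(\|a(x)\|),\qquad \Pi a(x)=\phi(y)+O(\delta\|a(x)\|). \tag{2.9}$$

*Proof.* The vector $e=x-\xi(y)$ lies in $\operatorname{Range}U_R$, so $\|Ae\|\ge\gamma\|e\|$. Moreover,

$$a(x)-\phi(y)=Ae+O(\delta\|e\|).$$

Applying $I-\Pi$ gives the first estimate. Applying $\Pi$ then gives the second. ∎

The two extreme behaviors of $\omega$ have simple interpretations.

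**Lemma 2.2.** *(i) We have $\phi(y)=\frac12\Pi\kappa(y)+O(\|y\|^3)$. Hence $\omega(t)=O(t^2)$, and the order is $2$ if and only if $H$ is not constant on $\mathcal S$.*

*(ii) The function $\omega$ vanishes near $0$ if and only if*

$$\operatorname{dist}\big(x,\{x'\mid a(x')=0\}\big)=O(\|a(x)\|)\qquad\text{for }x\text{ near }x^*. \tag{2.10}$$

*Proof.* For (i), expand $\phi(y)=\Pi a(\xi(y))$ about $x^*$ using $\Pi A=0$, and then apply (2.8).

For (ii), if $\phi$ vanishes near $0$, then (2.10) follows from (2.9). Conversely, (2.10) supplies a point $x'$ with $a(x')=0$ and $\|x'-\xi(y)\|=O(\|\phi(y)\|)$. The Jacobian of $\Pi a$ is $O(\|y\|)$ between $x'$ and $\xi(y)$, so

$$\phi(y)=\Pi a(\xi(y))-\Pi a(x')=O(\|y\|\,\|\phi(y)\|).$$

This forces $\phi(y)=0$ for small $y$. ∎

Part (ii) is a form of the fact, due to Behling and Iusem [2], that an error bound makes the solution set of a smooth system a manifold. The bound (2.10) holds, for example, when $a$ is affine or its Jacobian has constant rank.

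We now locate the approximate minimizers. The first step of the proof follows [17, Lemmas 2.2 and 2.3].

**Lemma 2.3.** *There are $r>0$ and $\bar\epsilon>0$ such that for $0<\mu\le\bar\epsilon$, $0\le\epsilon\le\bar\epsilon$, and $x\in\mathcal X(\mu,\epsilon)$, we have $H(\lambda)\succeq\gamma I$ and*

$$\delta=O(\rho),\qquad\operatorname{dist}(\lambda,\mathcal S)=O(\rho), \tag{2.11a}$$

$$\|a(x)\|=\Theta(\mu+\|\phi(y)\|), \tag{2.11b}$$

$$U_R^Ts=O(\mu+\|y\|^2),\qquad H(\lambda)y=U_N^TP_x(x;\mu)+O(\mu+\|y\|^2). \tag{2.11c}$$

*Proof.* For small $r$ we have $\nabla c_i(x)^T\zeta\ge\gamma$ for all $i\le q$. The inner product of (2.6a) with $\zeta$ then shows that $\lambda=O(1)$. It follows that $A^T\lambda-\nabla f(x^*)=O(\delta+\rho)$. By Hoffman's lemma [12], $\operatorname{dist}(\lambda,\mathcal S)=O(\delta+\rho)$, so $H(\lambda)\succeq\gamma I$ when $r$ and $\bar\epsilon$ are small.

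Put $\Delta=\lambda-\bar\lambda$, and note that $(I-\Pi)\Delta=O(\delta+\rho)$. Using $\lambda^Ta(x)=q\mu$ and (2.9), we obtain

$$\bar\lambda^Ta(x)=q\mu-\Delta^T(I-\Pi)a(x)-\Delta^T\Pi a(x)=q\mu+O\big((\delta+\rho)\|a(x)\|\big)+O(\|\phi(y)\|).$$

The left side is at least $\|a(x)\|\min_i\bar\lambda_i$. For small $r$ and $\bar\epsilon$, this gives the upper bound in (2.11b). The lower bound follows from $c_i(x)=\mu/\lambda_i\ge\gamma\mu$ and (2.9).

We now have

$$As=a(x)+O(\delta^2)=O(\mu+\|y\|^2+\|U_R^Ts\|^2),$$

which for small $r$ yields the first estimate in (2.11c). Since $U_N^T\mathcal L_x(x^*,\lambda)=0$ for every $\lambda$, we have from (2.6a) that

$$U_N^TP_x=U_N^TQ(\lambda)s+O(\mu+\delta^2),$$

and the second estimate in (2.11c) follows. Finally, $H(\lambda)\succeq\gamma I$ and (2.11c) give $y=O(\rho+\|y\|^2)$. For small $r$ this implies $y=O(\rho)$, and hence (2.11a). ∎

We take $r$ small enough that (2.4) holds on the ball of radius $r$ about $x^*$. We then reduce $\bar\epsilon$ so that $\mathcal X(\mu,\epsilon)$ lies in the interior of this ball. The set $\mathcal X(\mu,\epsilon)$ is compact, because $c_i(x)\ge\gamma\mu$ on it.

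The next lemma shows that the estimate $y=O(\rho)$ cannot be improved.

**Lemma 2.4.** *For all small $\mu>0$ and all small $y$, there is a point $x\in\mathcal X(\mu,\Gamma(\mu+\|y\|))$ with $U_N^T(x-x^*)=y$.*

*Proof.* Fix a small $r_1<r/2$. We minimize $P(\cdot;\mu)$ over the strictly feasible points $x=x^*+U_Ny+U_Rw$ with $\|w\|\le r_1$. For any such point,

$$f(x)-f(x^*)=\bar\lambda^Ta(x)+O(\delta^2)\ge\gamma\|w\|-O(\delta^2).$$

Thus $P\ge f(x^*)+\gamma r_1/2-O(\mu)$ when $\|w\|=r_1\ge\|y\|$.

On the other hand, for a large fixed $K$, the point $x^*+U_Ny+(\mu+K\|y\|^2)\zeta$ satisfies $c_i\ge\gamma\mu$ for all $i$. The value of $P$ there is at most $f(x^*)+o(1)$ as $(\mu,y)\to0$. For small $\mu$ and $y$, the minimum is therefore attained at a point $x$ with $\|w\|<r_1$, where $U_R^TP_x=0$.

Since $\zeta^TP_x=0$, the first step in the proof of Lemma 2.3 bounds $\lambda$ independently of $r_1$. Hence

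$$\|P_x\|=\|U_N^TP_x\|=O(\delta+\mu),$$

which is at most $\bar\epsilon$ if $r_1$ and $\mu$ are small. Lemma 2.3 now applies, and (2.11c) gives $\delta=O(\mu+\|y\|)$. ∎

## 3. Behavior of the Multiplier Estimates

After an example in Section 3.1, we find the worst-case distance from $\lambda(x,\mu)$ to $\bar\lambda$ in Section 3.2. Section 3.3 gives a formula for the estimate in terms of the residual, and Section 3.4 describes the possible limits.

### 3.1. Motivation

For an integer $p\ge2$, consider

$$\min\ x_1+\tfrac12x_2^2\qquad\text{subject to}\qquad x_1\ge0,\quad x_1-x_2^p\ge0. \tag{3.1}$$

This problem satisfies Assumption 2.1 at $x^*=0$, has order $p$, and is convex for even $p$. The analytic center is $(\frac12,\frac12)$. At points where $\partial P/\partial x_1=0$, we have

$$\lambda_1+\lambda_2=1,\qquad\frac1{\lambda_1}-\frac1{\lambda_2}=\frac{x_2^p}{\mu},\qquad\|P_x\|=\Theta(|x_2|).$$

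A residual of size $\epsilon$ lets $x$ move a distance of order $\epsilon$ along the null space. This separates the two constraint values by an amount of order $\epsilon^p$. Both values have order $\mu$ at the exact minimizer, so the estimates leave the center once $\epsilon^p$ is comparable with $\mu$.

### 3.2. Distance to the Analytic Center

We start with an estimate that holds at each approximate minimizer.

**Lemma 3.1.** *For $x\in\mathcal X(\mu,\epsilon)$,*

$$\rho+\|\lambda-\bar\lambda\|=\Theta\big(\rho+\min\{1,\|\phi(y)\|/\mu\}\big). \tag{3.2}$$

*Proof.* Put $\Delta=\lambda-\bar\lambda$. By (2.11b), there is a constant $K\ge1$ such that $\|\phi(y)\|>K\mu$ implies $\lambda_i\le\bar\lambda_i/2$ for some $i$. In this case both sides of (3.2) are $\Theta(1)$.

Suppose instead that $\|\phi(y)\|\le K\mu$. Then $a(x)=O(\mu)$, and every $\lambda_i$ is $\Theta(1)$. The vector $D=\bar\lambda^{-1}-\lambda^{-1}$ has components $\Delta_i/(\lambda_i\bar\lambda_i)$, so

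$$\|D\|=\Theta(\|\Delta\|),\qquad\Delta^TD=\Theta(\|\Delta\|^2).$$

By (2.3), (2.9), and (2.11a),

$$\Pi D=-\phi(y)/\mu+O(\rho),\qquad(I-\Pi)\Delta=O(\rho).$$

The first relation gives $\|\phi(y)\|/\mu=O(\|\Delta\|+\rho)$. The two together give

$$\Delta^TD=[(I-\Pi)\Delta]^TD+\Delta^T\Pi D=O\big((\rho+\|\phi(y)\|/\mu)\|\Delta\|\big),$$

so that $\|\Delta\|=O(\rho+\|\phi(y)\|/\mu)$. ∎

Our main result on the multipliers concerns the worst-case error

$$E(\mu,\epsilon)=\max_{x\in\mathcal X(\mu,\epsilon)}\|\lambda(x,\mu)-\bar\lambda\| .$$

**Theorem 3.1.** *Suppose that Assumption 2.1 holds. There are constants $\gamma$ and $\Gamma$ such that, for all small $\mu$ and $\epsilon$ with $\epsilon\ge\Gamma\mu$,*

$$\gamma\Big(\epsilon+\min\Big\{1,\frac{\omega(\gamma\epsilon)}\mu\Big\}\Big)\le E(\mu,\epsilon)\le\Gamma\Big(\epsilon+\min\Big\{1,\frac{\omega(\Gamma\epsilon)}\mu\Big\}\Big), \tag{3.3a}$$

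$$\gamma\big(\mu+\omega(\gamma\epsilon)\big)\le\max_{x\in\mathcal X(\mu,\epsilon)}\|a(x)\|\le\Gamma\big(\mu+\omega(\Gamma\epsilon)\big). \tag{3.3b}$$

*If $\epsilon\le\Gamma\mu$, then $E(\mu,\epsilon)=O(\mu)$ and $\|a(x)\|=\Theta(\mu)$ on $\mathcal X(\mu,\epsilon)$.*

*Proof.* The upper bounds and the last statement follow from (3.2), (2.11b), $y=O(\rho)$, and $\omega(t)=O(t^2)$.

If $\epsilon/\mu$ is large enough, Lemma 2.4 shows that every $y$ with $\|y\|\le\gamma\epsilon$ arises from a point of $\mathcal X(\mu,\epsilon)$. Choose $y$ so that $\|\phi(y)\|=\omega(\gamma\epsilon)$. Then (2.11b) gives the lower bound in (3.3b), and (3.2) gives

$$\min\{1,\omega(\gamma\epsilon)/\mu\}=O(E(\mu,\epsilon)+\epsilon).$$

It remains to show that $\epsilon=O(E(\mu,\epsilon))$. Take $x=x^*+\mu(1+\tau)\zeta$ with $\tau=\epsilon/(2\|\nabla f(x^*)\|)$. By (2.3) and (2.6a),

$$\lambda=\frac{\bar\lambda}{1+\tau}+O(\mu),\qquad P_x=\frac{\tau}{1+\tau}\nabla f(x^*)+O(\mu).$$

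For large $\epsilon/\mu$, this point lies in $\mathcal X(\mu,\epsilon)$ and has $\|\lambda-\bar\lambda\|\ge\gamma\epsilon$. ∎

Given sequences $\mu_k\to0$ and $\epsilon_k\to0$, we call the tolerances *centering* if $\lambda(x^k,\mu_k)\to\bar\lambda$ for every choice of $x^k\in\mathcal X(\mu_k,\epsilon_k)$.

**Corollary 3.1.** *Suppose that Assumption 2.1 holds.*

*(i) Tolerances $\epsilon_k=o(\mu_k^{1/2})$ are centering.*

*(ii) If the problem has order $p$, the tolerances are centering if and only if $\epsilon_k=o(\mu_k^{1/p})$. All limit points of $\lambda(x^k,\mu_k)$ are positive, for every choice of $x^k$, if and only if $\epsilon_k=O(\mu_k^{1/p})$.*

*(iii) The tolerances are centering for all sequences $\mu_k\to0$ and $\epsilon_k\to0$ if and only if the error bound (2.10) holds.*

*Proof.* The tolerances are centering exactly when $E(\mu_k,\epsilon_k)\to0$. All limit points are positive exactly when $a(x^k)/\mu_k$ is bounded. Theorem 3.1 thus gives (i) and (ii). With Lemma 2.2(ii), it also gives sufficiency in (iii).

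If (2.10) fails, then $\omega(t)>0$ for all $t>0$. Take any positive $\epsilon_k\to0$ and set $\mu_k=\min\{\omega(\gamma\epsilon_k),\epsilon_k/\Gamma\}$. By (3.3a), $E(\mu_k,\epsilon_k)\ge\gamma$. ∎

### 3.3. The Multiplier Selected by the Residual

When the estimate leaves the analytic center, its position is still determined by the residual over a further range of tolerances. Given $x$, put $v=U_N^TP_x(x;\mu)$, and define

$$\hat\lambda=\arg\max_{\ell\in\mathcal S,\ \ell>0}\ \Big\{\sum_{i=1}^q\log\ell_i-\frac1{2\mu}v^TH(\ell)^{-1}v\Big\}. \tag{3.4}$$

Since $H$ is affine, the function $\psi(\ell)=v^TH(\ell)^{-1}v/(2\mu)$ is convex on the convex set where $H(\ell)\succ0$. The maximizer therefore exists and is unique. It equals $\bar\lambda$ when $v=0$.

**Theorem 3.2.** *Suppose that Assumption 2.1 holds. For $x\in\mathcal X(\mu,\epsilon)$,*

$$\sum_{i=1}^q\frac{(\lambda_i-\hat\lambda_i)^2}{\lambda_i\hat\lambda_i}=O\Big(\mu+\epsilon+\frac{\epsilon^3}\mu\Big). \tag{3.5}$$

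*In particular, $\lambda_i/\hat\lambda_i\to1$ for all $i$ when $\mu\to0$ and $\epsilon=o(\mu^{1/3})$.*

*Proof.* Put $\beta=1+\rho^2/\mu$. Differentiation gives

$$\nabla\psi(\ell)=\frac1{2\mu}\kappa\big(H(\ell)^{-1}v\big),$$

which is $O(\beta)$ at both $\lambda$ and $\hat\lambda$. Define

$$g=\lambda^{-1}-\nabla\psi(\lambda),\qquad\hat g=\hat\lambda^{-1}-\nabla\psi(\hat\lambda).$$

Optimality of $\hat\lambda$ means that $\hat g\in\operatorname{Range}A$. Hence $\bar\lambda^T\hat g=\hat\lambda^T\hat g=O(\beta)$. It follows that $\bar\lambda^T\hat\lambda^{-1}=O(\beta)$, and so $\hat g=O(\beta)$. By (2.11b), $g=O(\beta)$ as well.

From (2.11a) and (2.11c) we have

$$H(\lambda)^{-1}v=y+O(\mu\beta),\qquad a(x)=As+\tfrac12\kappa(y)+O(\rho\mu\beta).$$

Because $\lambda^{-1}=a(x)/\mu$, these relations give $g=As/\mu+O(\rho\beta)$. Therefore $\Pi g=O(\rho\beta)$.

The left side of (3.5) equals $(\hat\lambda-\lambda)^T(\lambda^{-1}-\hat\lambda^{-1})$. By convexity of $\psi$, it is at most

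$$(\hat\lambda-\lambda)^T(g-\hat g)=[(I-\Pi)(\hat\lambda-\lambda)]^T(g-\hat g)+(\hat\lambda-\lambda)^T\Pi g .$$

Both terms are $O(\rho\beta)$, the first because $(I-\Pi)(\hat\lambda-\lambda)=O(\rho)$ by (2.11a). Finally, $\rho\beta=O(\mu+\epsilon+\epsilon^3/\mu)$. ∎

The exponent $1/3$ is sharp. For a problem of order $3$, such as (3.1) with $p=3$, the matrix $H$ is constant on $\mathcal S$. Then $\hat\lambda=\bar\lambda$, and Corollary 3.1(ii) shows that the conclusion requires $\epsilon=o(\mu^{1/3})$.

### 3.4. The Set of Limits

We now drop all conditions on the rate. A *limit multiplier* is a limit of estimates $\lambda(x^k,\mu_k)$, where $\mu_k\to0$, $\epsilon_k\to0$, and $x^k\in\mathcal X(\mu_k,\epsilon_k)$. By (2.11a), it belongs to $\mathcal S$. Define the cone

$$T=\{\lim_k\phi(y^k)/t_k\mid y^k\to0,\ t_k>0,\ t_k\to0\}, \tag{3.6}$$

and let $\mathcal S(z)$ be the face of $\mathcal S$ on which $z^T\lambda$ is minimized. The analytic center is characterized by $\Pi\bar\lambda^{-1}=0$. The next result shows how inexactness relaxes this equation.

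**Theorem 3.3.** *Suppose that Assumption 2.1 holds. A positive $\lambda^*\in\mathcal S$ is a limit multiplier if and only if $\Pi(\lambda^*)^{-1}\in T$. Every other limit multiplier lies in $\mathcal S(z)$ for some nonzero $z\in T$.*

*Proof.* Let $\lambda^*$ be a limit multiplier, and put $y^k=U_N^T(x^k-x^*)$. If $\lambda^*>0$, then $a(x^k)/\mu_k\to(\lambda^*)^{-1}$, and (2.9) gives $\phi(y^k)/\mu_k\to\Pi(\lambda^*)^{-1}$.

Conversely, suppose that this last limit holds for some $y^k\to0$ and $\mu_k\to0$. Choose $w$ with $Aw=(I-\Pi)(\lambda^*)^{-1}$, and set $x^k=\xi(y^k)+\mu_kw$. Then $a(x^k)/\mu_k\to(\lambda^*)^{-1}$. Hence $\lambda(x^k,\mu_k)\to\lambda^*$, and $P_x(x^k;\mu_k)\to0$ by (2.6a).

If a limit multiplier $\lambda^*$ has a zero component, then $\|a(x^k)\|/\mu_k\to\infty$. Along a subsequence, $a(x^k)/\|a(x^k)\|$ tends to a unit vector $u\ge0$, and

$$u^T\lambda^*=\lim_k q\mu_k/\|a(x^k)\|=0.$$

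By (2.9), $z=\Pi u$ belongs to $T$. For every $\ell\in\mathcal S$,

$$z^T(\ell-\lambda^*)=u^T\ell\ge0,$$

and the inequality is strict for $\ell=\bar\lambda$. Thus $z\ne0$ and $\lambda^*\in\mathcal S(z)$. ∎

For instance, if $\Pi\kappa$ maps onto $\operatorname{Null}A^T$, then every positive multiplier is a limit multiplier.

## 4. Definiteness of the Barrier Hessian

We turn to properties of the exact minimizer that survive much longer than centering. Section 4.1 finds the tolerance up to which they are guaranteed, and Section 4.2 examines what happens beyond it.

### 4.1. A Second Threshold

A standard indicator [5] declares constraint $i$ active when its value is smaller than its multiplier estimate, that is, when

$$c_i(x)<\mu/c_i(x). \tag{4.1}$$

The ratio of the two sides of (4.1) is the coefficient of $\nabla c_i\nabla c_i^T$ in (2.6b). The indicator and the Hessian can therefore be analyzed together.

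**Theorem 4.1.** *Suppose that Assumption 2.1 holds. There are positive constants $\gamma$, $\Gamma$, and $\sigma$ such that the following hold for all small $\mu$ and $\epsilon$.*

*(i) If $\omega(\Gamma\epsilon)\le\gamma\mu^{1/2}$, then at every $x\in\mathcal X(\mu,\epsilon)$ we have $P_{xx}(x;\mu)\succeq\sigma I$, and (4.1) holds precisely for the active indices. This applies to every problem when $\epsilon/\mu^{1/4}$ is small enough, and to a problem of order $p$ when $\epsilon/\mu^{1/(2p)}$ is small enough.*

*(ii) If $\omega(\gamma\epsilon)\ge\Gamma\mu^{1/2}$, then (4.1) fails for an active index at some $x\in\mathcal X(\mu,\epsilon)$.*

*Proof.* There are $K>1$ and $\sigma>0$ such that

$$Q(\ell)+KA^TA\succeq2\sigma I\qquad\text{for all }\ell\in\mathcal S.$$

Otherwise, letting $K\to\infty$ and using compactness, we would find $\ell\in\mathcal S$ and a unit vector $h\in\operatorname{Null}A$ with $h^TQ(\ell)h\le0$, contrary to Assumption 2.1(iii).

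Under the hypothesis of (i), with suitable constants, Theorem 3.1 gives $\|a(x)\|^2\le\mu/K$. Thus $\mu/c_i(x)^2\ge K$ for all $i\le q$. By (2.6b) and (2.11a),

$$P_{xx}(x;\mu)\succeq Q(\lambda)+KA^TA+O(\rho)\succeq\sigma I .$$

The same inequality $\mu/c_i(x)^2\ge K$ gives (4.1) for the active indices. For inactive indices, (4.1) fails once $\mu$ is small.

The hypothesis of (ii) and $\omega(t)=O(t^2)$ imply that $\epsilon/\mu$ is large. With suitable constants, (3.3b) then supplies a point with $\|a(x)\|^2>q\mu$. At this point $c_i(x)^2>\mu$ for some $i\le q$. ∎

Definiteness has a consequence for the whole set $\mathcal X(\mu,\epsilon)$: each admissible residual occurs at exactly one point.

**Lemma 4.1.** *Let $\mu$ and $\epsilon$ be small, and suppose that $P_{xx}\succeq\sigma I$ on $\mathcal X(\mu,\epsilon)$ for some $\sigma>0$. Then $P_x(\cdot;\mu)$ maps $\mathcal X(\mu,\epsilon)$ bijectively onto the ball $\{v\mid\|v\|\le\epsilon\}$. Its inverse $x(\mu,\cdot)$ has Lipschitz constant $1/\sigma$.*

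*Proof.* Let $v$ and $v'$ lie in the ball, and let $x^0\in\mathcal X(\mu,\epsilon)$ have residual $v$. Along the solution of

$$\dot x=P_{xx}(x;\mu)^{-1}(v'-v),\qquad x(0)=x^0,$$

the residual is $v+t(v'-v)$. The set $\mathcal X(\mu,\epsilon)$ is compact and lies within the open ball of radius $r$. The solution therefore exists and stays in this set for $0\le t\le1$, and it travels a distance of at most $\|v'-v\|/\sigma$.

The flow is reversible, so it gives a bijection between the points with residual $v$ and those with residual $v'$. The points with residual zero are local minimizers within $O(\mu)$ of $x^*$. By the result of [17] quoted in Section 2.1, there is exactly one of them for small $\mu$. ∎

The bound on the Hessian in Theorem 4.1(i) is sharp for every integer order $p\ge2$. Consider

$$\min\ x_1+x_2^2-x_3^2\qquad\text{subject to}\qquad x_1-x_2^p\ge0,\quad x_1+x_3\ge0,\quad x_1-x_3\ge0. \tag{4.2}$$

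At $x^*=0$, the vector $(\frac13,\frac13,\frac13)$ is a multiplier, $\operatorname{Null}A$ is the $x_2$-axis, and $H(\lambda)\ge2$ on $\mathcal S$. Assumption 2.1 holds, and the order is $p$. At $x=(t^p+\mu,\,t,\,0)$ with $t>0$,

$$P_x=\Big(-\frac{2\mu}{x_1},\ 2t+pt^{p-1},\ 0\Big),\qquad\frac{\partial^2P}{\partial x_3^2}=-2+\frac{2\mu}{x_1^2}.$$

For $t^p=2\mu^{1/2}$, the residual is $O(\mu^{1/(2p)})$ and the second derivative is less than $-3/2$.

### 4.2. Relation to Tilt Stability

The solution $x^*$ is *tilt stable* [16] if, for some $r'>0$, the map

$$v\mapsto\arg\min\{f(x)-v^Tx\mid c(x)\ge0,\ \|x-x^*\|\le r'\}$$

is single-valued and Lipschitz continuous near $v=0$, and takes the value $x^*$ at $0$.

For $\ell\in\mathcal S$, let $J(\ell)=\{i\mid\ell_i>0\}$, and define

$$N(\ell)=\{h\mid\nabla c_i(x^*)^Th=0\text{ for all }i\in J(\ell)\}.$$

We call $\ell$ *strong* if $Q(\ell)$ is positive definite on $N(\ell)$. Positive multipliers are strong by Assumption 2.1(iii), but vertices of $\mathcal S$ need not be. We call a vertex *attainable* if it lies in $\mathcal S(z)$ for some nonzero $z\in T$. We call it *exposed* if it is the only point of such a face.

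We first construct points near $x^*$ at which only the constraints of an exposed vertex are nearly active.

**Lemma 4.2.** *Let $\mathcal S(z)=\{\ell\}$, where $z=\lim_k\phi(y^k)/t_k$ as in (3.6), and put $J=J(\ell)$. There are numbers $u_i>0$, for $i\le q$ with $i\notin J$, that depend only on $z$ and have the following property. For any $\mu_k\ge0$ with $\mu_k=o(t_k)$, there are points $x^k=\xi(y^k)+O(t_k)$ such that, for large $k$,*

$$c_i(x^k)=\mu_k/\ell_i\quad(i\in J),\qquad c_i(x^k)=t_k(u_i+o(1))\quad(i\le q,\ i\notin J). \tag{4.3}$$

*Moreover, each $h\in N(\ell)$ is a limit of vectors $h^k$ with $\nabla c_i(x^k)^Th^k=0$ for all $i\in J$.*

*Proof.* The linear program $\min\{z^T\lambda\mid\lambda\in\mathcal S\}$ has a strictly complementary primal-dual solution [9], and its primal solution is unique. There is thus a vector $u=z+Aw$ that vanishes on $J$ and is positive elsewhere. We have

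$$a(\xi(y^k)+t_kw)=t_k(u+o(1)).$$

Since $\ell$ is a vertex, the gradients $\nabla c_i(x^*)$, $i\in J$, are independent. By the implicit function theorem, a further step of length $o(t_k)$ enforces the equations for $i\in J$. This step changes the other constraints by $o(t_k)$. Independence also gives the last statement. ∎

We also need a known property of tilt stability. Under the MFCQ, the sum of $f$ and the indicator function of the feasible set is prox-regular and subdifferentially continuous at $x^*$. For such functions, tilt stability implies uniform quadratic growth [4, 14]. That is, there is $\eta'>0$ such that, whenever $(x,v)$ is near $(x^*,0)$ and $x$ satisfies the first-order conditions for (1.1) with objective $f(x)-v^Tx$, we have

$$f(x')\ge f(x)+v^T(x'-x)+\eta'\|x'-x\|^2 \tag{4.4}$$

for all feasible $x'$ in a fixed neighborhood of $x^*$.

**Theorem 4.2.** *Suppose that Assumption 2.1 holds. Each of the following statements implies the next.*

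*(a) Every attainable vertex of $\mathcal S$ is strong.*

*(b) There are positive $\epsilon_0$, $\mu_0$, and $\sigma$ such that $P_{xx}\succeq\sigma I$ on $\mathcal X(\mu,\epsilon_0)$ for all $\mu\in(0,\mu_0]$.*

*(c) The solution $x^*$ is tilt stable.*

*(d) Every exposed vertex of $\mathcal S$ is strong.*

*Proof.* (a) ⇒ (b). If (b) fails, there are $\mu_k\to0$, $\epsilon_k\to0$, points $x^k\in\mathcal X(\mu_k,\epsilon_k)$, and unit vectors $h^k$ such that

$$\limsup_k\,(h^k)^TP_{xx}(x^k;\mu_k)h^k\le0.$$

We may assume that $h^k\to h$ and $\lambda(x^k,\mu_k)\to\lambda^*$. For $i\in J(\lambda^*)$, the coefficient $\mu_k/c_i(x^k)^2=\lambda_i(x^k,\mu_k)^2/\mu_k$ in (2.6b) tends to infinity. Therefore $h\in N(\lambda^*)$ and $h^TQ(\lambda^*)h\le0$.

By Assumption 2.1(iii), $\lambda^*$ is not positive. By Theorem 3.3, it is then a convex combination, with positive weights, of attainable vertices $\ell$. Each of them has $J(\ell)\subset J(\lambda^*)$, so $h\in N(\ell)$ and $h^TQ(\ell)h>0$. Since $Q$ is affine, this is a contradiction.

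(b) ⇒ (c). Reduce $\epsilon_0$ so that $\epsilon_0\le\eta r/2$ and Lemma 4.1 applies. For $\|v\|\le\epsilon_0$, minimize $P(x;\mu)-v^T(x-x^*)$ over the strictly feasible points with $\|x-x^*\|\le r$. By (2.4), this function is at least $f(x^*)+\eta r^2/2-O(\mu)$ when $\|x-x^*\|=r$. At $x^*+\mu\zeta$ it equals $f(x^*)+o(1)$. For small $\mu$ the minimizer is thus interior, so it is the point $x(\mu,v)$ of Lemma 4.1.

By the Arzelà-Ascoli theorem, the maps $x(\mu,\cdot)$ converge along some sequence $\mu\downarrow0$ to a Lipschitz map $\bar x(\cdot)$. The barrier term is bounded below by $-O(\mu)$ on the ball. Passing to the limit, we find that $\bar x(v)$ is feasible and gives a value of $f(x)-v^Tx$ no larger than that of any strictly feasible point of the ball. Feasible points in the open ball can be approached along $\zeta$ by strictly feasible ones. Those on the sphere are worse than $x^*$, by (2.4). Hence $\bar x(v)$ solves the tilted problem with $r'=r$.

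Let $x'$ be any solution for a vector $v$ with $\|v\|<\epsilon_0$. For any $h$ and small $t>0$, adding the optimality inequalities for $v$ and $v+th$ gives

$$h^T(\bar x(v+th)-x')\ge0.$$

Letting $t\downarrow0$ shows that $x'=\bar x(v)$. Finally, $\bar x(0)=x^*$ by (2.4).

(c) ⇒ (d). Let $\ell$ be exposed, and apply Lemma 4.2 with $\mu_k=0$. The point $x^k$ satisfies the first-order conditions for the tilt $v^k=\mathcal L_x(x^k,\ell)$, and $v^k\to0$. Near $x^k$, the manifold $\{x\mid c_i(x)=0,\ i\in J(\ell)\}$ is feasible, and $f=\mathcal L(\cdot,\ell)$ on it. Expanding (4.4) along this manifold, we obtain

$$(h^k)^T\mathcal L_{xx}(x^k,\ell)h^k\ge2\eta'\|h^k\|^2$$

for every tangent vector $h^k$. The last statement of Lemma 4.2 now shows that $\ell$ is strong. ∎

The four statements are equivalent when every attainable vertex is exposed. This can be ensured by a condition on second derivatives at $x^*$.

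**Assumption 4.1.** *Every vertex of $\mathcal S$ that maximizes $y^TH(\lambda)y$ over $\mathcal S$ for some $y\ne0$ is the unique maximizer for some $y\neq0$.*

The next lemma, proved in the appendix, shows that this assumption is generic.

**Lemma 4.3.** *For fixed $\nabla f(x^*)$ and $A$, Assumption 4.1 holds on an open dense set of the matrices $(\nabla^2c_1(x^*),\dots,\nabla^2c_q(x^*))$.*

Our final result says that, generically, uniform definiteness either ends at the scale $\mu^{1/4}$ or holds for a tolerance independent of $\mu$.

**Theorem 4.3.** *Suppose that Assumptions 2.1 and 4.1 hold. Then statements (a)–(d) of Theorem 4.2 are equivalent. If $x^*$ is not tilt stable, then for every $\beta>0$ there is $\Gamma_\beta$ such that, for all small $\mu$, the matrix $P_{xx}$ has an eigenvalue less than $\beta$ at some point of $\mathcal X(\mu,\Gamma_\beta\mu^{1/4})$. We can take $\beta=0$ if $h^TQ(\ell)h<0$ for some attainable vertex $\ell$ and some $h\in N(\ell)$.*

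*Proof.* Let $\ell$ be a vertex of $\mathcal S(z)$, where $z=\lim_k\phi(y^k)/t_k\ne0$. We may assume that $y^k/\|y^k\|\to\bar y$. By Lemma 2.2(i),

$$\phi(y^k)/\|y^k\|^2\to\tfrac12\Pi\kappa(\bar y).$$

This limit is either zero or a positive multiple of $z$. In both cases, (2.8) shows that $\ell$ maximizes $\bar y^TH(\lambda)\bar y$ over $\mathcal S$. By Assumption 4.1, $\ell$ is the unique maximizer for some $\hat y$. Then $\mathcal S(\hat z)=\{\ell\}$ for

$$\hat z=\tfrac12\Pi\kappa(\hat y)=\lim_{t\downarrow0}\phi(t^{1/2}\hat y)/t\in T.$$

Since $0\neq z\in\operatorname{Null}A^T$, the set $\mathcal S$ is not a singleton, and so $\hat z\ne0$. Thus every attainable vertex is exposed, and (d) implies (a).

Suppose now that $x^*$ is not tilt stable. Then there are an attainable vertex $\ell$ and a unit vector $h\in N(\ell)$ with $h^TQ(\ell)h\le0$. Take any sequence of positive $\mu_k\to0$ and a constant $K>0$. Apply Lemma 4.2 to $\hat z$, with

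$$t_k=K\mu_k^{1/2},\qquad y^k=t_k^{1/2}\hat y.$$

By (4.3), we have $\lambda(x^k,\mu_k)=\ell+O(\mu_k^{1/2})$. Also, $\|x^k-x^*\|=(K^{1/2}\|\hat y\|+o(1))\mu_k^{1/4}$. It follows from (2.6a) that $\|P_x(x^k;\mu_k)\|\le\Gamma_K\mu_k^{1/4}$ for large $k$, where $\Gamma_K$ does not depend on the sequence.

With $h^k\to h$ as in Lemma 4.2, we obtain from (2.6b) and (4.3) that

$$(h^k)^TP_{xx}(x^k;\mu_k)h^k\ \to\ h^TQ(\ell)h+\frac1{K^2}\sum_{i\le q,\ i\notin J(\ell)}\Big(\frac{\nabla c_i(x^*)^Th}{u_i}\Big)^2 .$$

For large $K$, the limit is less than any prescribed $\beta>h^TQ(\ell)h$. The sequence $\mu_k$ was arbitrary, so both claims follow. ∎

Without Assumption 4.1, tilt stability need not imply (b). Take $f(x)=x_1+\|x\|^2$ and the constraints of (4.2) with $p=2$, and append the redundant constraint

$$x_1-x_2^2+4x_3^2\ge0.$$

Assumption 2.1 holds. The objective is strongly convex and the feasible set is convex, so $x^*=0$ is tilt stable. At $x=(t^2+2\mu,\,t,\,0)$ with $t^2=2\mu^{1/2}$, however, we have $P_x=O(\mu^{1/4})$ and

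$$\frac{\partial^2P}{\partial x_3^2}=-2+\frac{2\mu}{x_1^2}<-\frac32 .$$

## 5. Discussion

Under Assumption 2.1, the customary stopping test with $\epsilon=O(\mu)$ gives multiplier estimates within $O(\mu)$ of the analytic center. Looser tests lose the properties of the exact minimizer in stages. For a problem of order $2$, the worst-case multiplier error grows like $\epsilon^2/\mu$, and centering is lost at $\epsilon\approx\mu^{1/2}$. The active set is identified and the Hessian stays definite until $\epsilon\approx\mu^{1/4}$. The primal error remains $O(\mu+\epsilon)$ throughout, so it gives no sign of these changes.

The results can also be read as limits on the barrier parameter. Suppose that the problem has order $2$ and that the gradient can be reduced only to the level $\epsilon$. Then $\mu$ must be large compared with $\epsilon^2$ to guarantee centering, and at least of order $\epsilon^4$ to guarantee that (4.1) is correct.

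Our lower bounds concern all points that pass the test (1.3). We do not claim that a particular algorithm visits the worst of them. We have also assumed strict complementarity and used only the primal estimates $\mu/c_i(x)$. We leave open the corresponding thresholds for weakly active constraints and for primal-dual iterates, as well as an exact characterization of statement (b) of Theorem 4.2 when some attainable vertex is not exposed.

## Appendix. Proof of Lemma 4.3

Fix a vertex $\ell$ of $\mathcal S$. Let $F$ be the set of tuples of Hessians for which $\ell$ maximizes $y^TH(\lambda)y$ over $\mathcal S$ for some unit vector $y$. Let $F_0\subset F$ be the set for which it is the unique maximizer for some unit $y$. Since the unit sphere is compact and $\mathcal S$ has finitely many vertices, $F$ is closed and $F_0$ is open.

Take a tuple in $F$ with corresponding vector $y$. For each $i\notin J(\ell)$, add $\tau U_Nyy^TU_N^T$ to $\nabla^2c_i(x^*)$, where $\tau>0$. This changes $y^TH(\lambda)y$ by $-\tau\sum_{i\notin J(\ell)}\lambda_i$. The vertex $\ell$ is the only point of $\mathcal S$ supported on $J(\ell)$, so it becomes the unique maximizer.

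Thus $F_0$ is dense in $F$, and $F\setminus F_0$ is closed with empty interior. Assumption 4.1 holds outside the union of these finitely many sets. ∎
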